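# The Cost of Pointwise Nonlinearities in Graphon Pooling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graphon pooling replaces a large graph by its averages over $n$ cells. We ask how large $n$ must be when the graph and its input signal are known, but the filter taps of the graph neural network (GNN) are still to be learned. The answer is decided by the pointwise nonlinearity. To reach error $\epsilon$ for all taps, a linear network needs polynomially many nodes in the worst case, a tanh network quasi-polynomially many, and a ReLU network exponentially many. For ReLU networks of non-increasing width the optimal number is $\exp\Theta(\epsilon^{-2D/(D+3)})$, where $D$ counts, up to rescaling, the taps that influence one neuron of the last hidden layer. Integration over equal cells attains this bound, and the lower bound holds for every partition and every pooled shift operator. For networks with two layers we determine all three growth rates.

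## I. Introduction

Pooling reduces the cost of processing a signal by moving the signal, and the operators that act on it, to a smaller domain. For a GNN the smaller domain is a graph whose nodes represent groups of original nodes. This graph is often built once, before training. At that time the original graph and its node features are available, and the filter taps are not. One pooled graph therefore has to serve for all the taps that training might visit.

Parada-Mayorga, Wang and Ribeiro [1] build the pooled graph by integrating a graphon over the cells of a partition. They bound the resulting error through the cut norm and observe that the nonlinearities leave their bound unchanged. The graphon-signal regularity lemma [2], [3] gives a partition into $n$ cells with $L^1$ error $O((\log n)^{-1/2})$, again for any Lipschitz nonlinearity. Neither bound uses the fact that the network has a single input and finitely many taps. The coarsening guarantees of [4] do exploit a restricted family of signals, but their hypothesis on the nonlinearity is verified there only for the identity.

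This leads to our question. *For a given input, how many nodes must a pooled graph have to be accurate for all taps, and does the nonlinearity affect that number?* We first settle two reference cases.

**(C1)** Polynomially many nodes suffice if the taps are known or if the network is linear. In the linear case we find the exact exponent (Theorem 1).

Unknown taps and a nonlinearity are much more expensive together than separately. Our main contributions quantify this.

**(C2)** For ReLU networks, integration over $n$ equal cells achieves $L^2$ error $O((\log n)^{-1/2-3/(2D)})$, where $D$ is an explicit function of the architecture (Theorem 2). No partition and no pooled shift operator can improve this order when the widths are non-increasing, or when there are two layers (Theorem 3).

**(C3)** For tanh networks the required number of nodes is superpolynomial and at most quasi-polynomial. For two layers we find the exact order of its logarithm (Theorem 4).

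Section II fixes the model. Section III states the results and compares them with earlier work, and Section IV evaluates them on concrete architectures. Section V discusses their scope. All proofs are in the appendices.

## II. Graphon Neural Networks and Pooling

### A. Graphon neural networks

A graphon is a symmetric measurable function $W:[0,1]^2\to[0,1]$. A finite graph is identified with the step graphon of its adjacency matrix. The shift operator

$$(Ty)(u)=\int_0^1W(u,v)y(v)\,dv$$

is a contraction on $L^2$ and on $L^\infty$, and its Hilbert–Schmidt norm is at most $1$.

An *architecture* consists of a depth $L\ge2$, a filter order $K\ge1$, and widths $F_0,\dots,F_L$. An *input* is a measurable map $x:[0,1]\to[-1,1]^{F_0}$. Starting from $x_0=x$, the network computes

$$z_\ell=\sum_{k=0}^KH_{\ell k}T^kx_{\ell-1},\qquad x_\ell=\eta(z_\ell),\qquad 1\le \ell\le L.\tag{1}$$

Here $H_{\ell k}\in\mathbb R^{F_\ell\times F_{\ell-1}}$, and $\eta$ is a $1$-Lipschitz function with $\eta(0)=0$, applied entrywise. The output is $\Phi(H;T,x)=x_L$.

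Feature $f$ of layer $\ell$ is computed by one *neuron*. Its tap vector $h_\ell^f$ collects the $f$-th rows of $H_{\ell0},\dots,H_{\ell K}$ and has length

$$m_\ell=(K+1)F_{\ell-1}.$$

We call $H$ *admissible* if every tap vector has $\ell^1$ norm at most $1$. All features then take values in $[-1,1]$. For a signal with several features we write $\|y\|=\max_f\|y^f\|_2$.

### B. Pooling by integration

Given a finite measurable partition $\mathcal P$ of $[0,1]$, let $P$ be the operator that averages over its cells. Averaging $W$ over products of cells gives a step graphon with shift operator $PTP$. As in [1, Theorem 4], we compare the original and pooled networks in $L^2$:

$$e(\mathcal P,H)=\|\Phi(H;T,x)-\Phi(H;PTP,Px)\|.$$

An *equipartition* has cells of equal measure. For an equipartition into $n$ cells, the pooled graph is the one produced by the regular integration method M1 of [1] after a relabeling of the nodes. Relabeling is needed for any uniform rate, since $W$ and $x$ can oscillate inside prescribed intervals.

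Our object of study is

$$\mathcal E_\eta(n)=\sup_{W,x}\ \inf_{\mathcal P}\ \sup_{H}\ e(\mathcal P,H),\tag{2}$$

where $\mathcal P$ ranges over equipartitions into $n$ cells and $H$ over admissible taps. Thus $\mathcal P$ may depend on the graphon and the input, but not on the taps.

Throughout, $n\ge2$ and logarithms are natural. The letters $c$ and $C$ denote positive constants that depend only on the architecture and may change from line to line. The symbols $\asymp$ and $\Theta$ hide such constants.

## III. Optimal Graphon Pooling

### A. Known taps and linear networks

**Theorem 1.** *Let $d_0=(KL+1)F_0$ and $d_1=F_0+K(F_0+\dots+F_{L-1})$.*

*(a) For all $\eta,W,x$ and every admissible $H$, some equipartition into $n$ cells satisfies $e(\mathcal P,H)\le Cn^{-1/d_1}$.*

*(b) For $\eta(t)=t$ we have $\mathcal E_\eta(n)\asymp n^{-1/d_0}$.*

*Proof.* See Appendix B-C. ∎

In both cases the partition has to resolve only a bounded number of signals. When all widths are equal, $d_0=d_1$, so the two cases have the same polynomial upper bound.

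### B. ReLU networks

Let $\eta(t)=\max(t,0)$, and define

$$D=\sum_{\ell=1}^{L-2}F_\ell(m_\ell-1)+(m_{L-1}-1).\tag{3}$$

This is the number of taps that influence one neuron of layer $L-1$, less one scale factor for each neuron involved. With one feature per layer, $D=K(L-1)$. With two layers, $D=(K+1)F_0-1$, whatever the hidden width.

**Theorem 2.** *For every architecture,*

$$\mathcal E_{\rm ReLU}(n)\le C(\log n)^{-\frac12-\frac3{2D}}.$$

*Proof.* See Appendix B-D. ∎

The two terms in the exponent have different sources. As the taps vary, the hidden features stay within $O(N^{-3/(2D)})$ of a subspace of dimension $N$. Applying the graphon to them gains a further factor $N^{-1/2}$, at the price of $e^{O(N)}$ cells. The next theorem shows that this price is necessary.

**Theorem 3.** *Let $\eta$ be the ReLU, and assume $F_0\ge F_1\ge\dots\ge F_{L-2}$. For every $n$ there are a graphon and an input such that every partition $\mathcal P$ with at most $n$ cells satisfies*

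$$\sup_H\|(I-P)\Phi(H;T,x)\|\ge c(\log n)^{-\frac12-\frac3{2D}}.\tag{4}$$

*Moreover, for every linear operator $\tilde T$ on the step functions of $\mathcal P$ and every step input $\tilde x$,*

$$\sup_H\|P\Phi(H;T,x)-\Phi(H;\tilde T,\tilde x)\|\ge c(\log n)^{-\frac12-\frac3{2D}}.\tag{5}$$

*Both suprema are over admissible taps.*

*Proof.* See Appendix B-E. ∎

Inequality (4) limits every method whose output is constant on $n$ fixed cells, even if it uses larger graphs in earlier layers. Inequality (5) concerns the weaker requirement with which [1] motivates pooling, namely that the pooled network reproduce the *pooled* output. This requirement turns out to cost as much.

Under the width assumption, which is vacuous for $L=2$, the two theorems give

$$\mathcal E_{\rm ReLU}(n)\asymp(\log n)^{-\frac12-\frac3{2D}}.$$

Equivalently, the least number of nodes that guarantees error $\epsilon$ is $\exp\Theta(\epsilon^{-2D/(D+3)})$.

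**Remark 1.** Every architecture contains one with widths $F'_\ell=\min(F_0,\dots,F_\ell)$, obtained by setting taps to zero. Hence (4) and (5) hold for arbitrary widths, with $D$ computed from the $F'_\ell$. Every ReLU architecture therefore needs exponentially many nodes.

**Remark 2.** Theorem 3 also holds for finite simple graphs. Every graphon is a cut-norm limit of suitably labeled simple graphs of growing size [5], and the shift operators then converge in operator norm. The corresponding step averages of $x$ converge in $L^2$. By (1), the outputs converge uniformly over admissible $H$. So (4) and (5) hold for a large enough graph, with $c/2$ in place of $c$.

### C. A smooth nonlinearity

Let $p=\sum_{\ell=1}^{L-2}F_\ell m_\ell+m_{L-1}$. This is the count (3) with the scale factors restored.

**Theorem 4.** *For every architecture,*

$$\exp\!\big(-C(\log n)^{\frac1{m_1+1}}\big)\le\mathcal E_{\tanh}(n)\le C\exp\!\big(-c(\log n)^{\frac1{p+1}}\big).$$

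*Proof.* See Appendix B-F. ∎

For $L=2$ we have $p=m_1$, and the optimal number of nodes is $\exp\Theta(\log^{m_1+1}(1/\epsilon))$. The identity, tanh and ReLU all have Lipschitz constant $1$, so an analysis based on that constant alone cannot distinguish these regimes.

### D. Related work

The guarantee of [2], [3] covers general Lipschitz message passing networks and rests on the weak regularity lemma [6]. For the networks (1) with ReLU, Theorem 2 improves its exponent and measures the error in a stronger norm. The lower bound of Conlon and Fox [7] concerns the cut norm, and does not say whether a fixed architecture with a fixed input can detect the discrepancy. Color refinement gives a compression that is exact for all taps [8], but it may merge no nodes. We are not aware of earlier matching bounds for (2).

The proofs borrow several ideas. The exponents $3/(2d)$ and $1/2+3/(2d)$ occur in the work of Siegel and Xu [9] on widths and entropy of shallow ReLU networks on $\mathbb R^d$. Lemmas 3 and 7 below are counterparts of their upper and lower estimates. Lemma 3 uses differences of convex functions [10] and Dudley's device for approximating convex bodies [11]. The rounding in Lemma 4 follows Jain, Sah and Sawhney [12], whose covariance loss problem is related to regularity in [13]. Recovering weights from the kinks of a ReLU network, and counting parameters modulo scaling, are established techniques for feedforward networks [14], [15], which Lemma 5 adapts. Theorem 1 is an application of classical quantization [16].

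## IV. Examples

Table I gives the optimal number of nodes for three architectures with two layers. The last two rows have the filter order and the input dimensions used in the experiments of [1]. The entries follow from Theorems 1–4 and do not depend on $F_1$ or $F_2$, apart from the hidden constants.

**Table I.** Worst-case number of nodes needed for error $\epsilon$ over all admissible taps.

| $K$ | $F_0$ | Linear | tanh | ReLU |
|---|---|---|---|---|
| 1 | 1 | $\Theta(\epsilon^{-3})$ | $\exp\Theta(\log^3\frac1\epsilon)$ | $\exp\Theta(\epsilon^{-1/2})$ |
| 4 | 1 | $\Theta(\epsilon^{-9})$ | $\exp\Theta(\log^6\frac1\epsilon)$ | $\exp\Theta(\epsilon^{-8/7})$ |
| 4 | 3 | $\Theta(\epsilon^{-27})$ | $\exp\Theta(\log^{16}\frac1\epsilon)$ | $\exp\Theta(\epsilon^{-28/17})$ |

## V. Discussion and Conclusions

A Lipschitz nonlinearity does not amplify an error that pooling has already made, which is what the bound in [1] expresses. It does enlarge the family of signals that the partition must resolve. One hidden ReLU with two taps is enough to change the optimal size from polynomial to exponential. In that regime regular integration is optimal after relabeling: unequal cells and other pooled shift operators improve only the constant.

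These are worst-case statements about accuracy for all taps, and the hard graphon may depend on $n$. They do not exclude a small pooled graph for a structured graphon or for a particular training run. The exact exponents remain open for ReLU networks whose width increases somewhere in layers $0,\dots,L-2$, and for tanh networks with more than two layers.

## Appendix A. Background Material

We use the following standard facts.

**(F1)** For $d\ge2$ there is a surjection $[0,1]\to[-1,1]^d$ that is Hölder continuous with exponent $1/d$ [17].

**(F2)** Let $p_a$ be finitely many nonnegative measurable functions on $[0,1]$ with sum $1$, and let $f_i$ be finitely many integrable functions. There is a measurable partition $\{I_a\}$ with $\int_{I_a}f_i=\int p_af_i$ for all $a,i$ [18].

**(F3)** Let $r$ be uniform on $[-1,1]^N$, and let $\mathcal P$ partition the underlying probability space into at most $n$ events. Then

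$$\sigma^2:=\max_i\mathbb E\big(r_i-\mathbb E[r_i\mid\mathcal P]\big)^2\ge\tfrac2{\pi e}\,n^{-2/N}.$$

Indeed, the conditional differential entropy of $r$ is at least $N\log2-\log n$ and at most $\frac N2\log(2\pi e\sigma^2)$.

**(F4)** There is $\gamma_0\in(0,1)$ with the following property. If $f$ is holomorphic on the unit disc, $|f|\le1$ there, and $|f|\le\epsilon\le1$ on $(-1,1)$, then $|f(z)|\le\epsilon^{\gamma_0}$ for $|z|\le1/2$. This is a case of the two-constants theorem [19].

**(F5)** Let $f$ be holomorphic and bounded by $1$ on a complex neighborhood of $[-1,1]^p$. Its tensor Chebyshev coefficients satisfy $|f_\alpha|\le2^p\varrho^{-|\alpha|}$, where $\varrho>1$ depends only on the neighborhood. This is Bernstein's estimate [20] applied in each variable.

## Appendix B. Proofs

### A. Two lemmas on partitions

**Lemma 1.** *Suppose that $\|(I-P)x\|\le\epsilon$, and that $\|(I-P)T^kx_\ell\|\le\epsilon$ for $1\le k\le K$ and $0\le\ell<L$. Then $e(\mathcal P,H)\le(KL+1)\epsilon$.*

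*Proof.* If $P\tilde y=\tilde y$, then $Ty-PTP\tilde y=(I-P)Ty+PT(y-\tilde y)$. The pooled features $\tilde x_\ell$ are constant on cells, so induction on $k$ gives

$$\|T^kx_\ell-(PTP)^k\tilde x_\ell\|\le k\epsilon+\|x_\ell-\tilde x_\ell\|.$$

Since $H$ is admissible and $\eta$ is $1$-Lipschitz, $\|x_{\ell+1}-\tilde x_{\ell+1}\|\le K\epsilon+\|x_\ell-\tilde x_\ell\|$. ∎

**Lemma 2.** *Let $\mathcal Q$ be a partition with at most $\sqrt n$ cells and averaging operator $Q$. There is an equipartition into $n$ cells such that $\|(I-P)y\|\le\|(I-Q)y\|+n^{-1/4}$ whenever $|y|\le1$.*

*Proof.* Arrange the cells of $\mathcal Q$ consecutively and cut them into $n$ pieces of equal measure. At most $\sqrt n$ pieces meet more than one cell. The function $Qy$ has variance at most $1$ on these pieces and is constant on the others. Hence $\|(I-P)Qy\|^2\le n^{-1/2}$. ∎

### B. A family of graphons

All the lower bounds use one construction. Put $R=KL$. A *word* is a sequence $v=(v(0),\dots,v(R))$ in $\mathbb R^{F_0}$.

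The *fixed data* will depend only on the architecture. They are words $v_1,\dots,v_J$, a dimension $d$, nonnegative affine functions $s_1,\dots,s_J$ on $[-1,1]^d$, and a number $\kappa\in(0,1]$.

The *variable data* may depend on $n$. They are a centered random vector $r\in[-1,1]^N$ and functions $\psi=(\psi_1,\dots,\psi_N)$ on $[-1,1]^d$. We require that $\sum_i|\psi_i|\le1$ and that each $\psi_i$ be orthogonal to all affine functions.

Let $(\Omega,\nu)$ be the disjoint union of three measure spaces:

- $\Omega_1$ consists of atoms $(j,i)$ of mass $\kappa^{-i}$, for $1\le j\le J$ and $1\le i\le R$.
- $\Omega_2=[-1,1]^d$ has the uniform probability measure. Its points are denoted $t$.
- $\Omega_3=[-1,1]^N$ has the law of $r$. Its points are denoted $r$.

Define a symmetric nonnegative kernel $U$ by

$$\begin{aligned}U((j,i-1),(j,i))&=\kappa^i\quad(i\ge2),&U(t,(j,1))&=\kappa s_j(t),\\ U(r,(1,1))&=\kappa,&U(r,t)&=\kappa\big(1+\langle r,\psi(t)\rangle\big),\end{aligned}$$

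and by zero on the remaining pairs. Its integral operator $S$ is

$$\begin{aligned}
Sy(j,i)&=y(j,i+1)+\kappa\,y(j,i-1)\qquad(i\ge2),\\
Sy(j,1)&=y(j,2)+\kappa\int_{\Omega_2}s_jy\,d\nu+\kappa\,1_{\{j=1\}}\int_{\Omega_3}y\,d\nu,\\
Sy(t)&=\sum_js_j(t)\,y(j,1)+\kappa\int_{\Omega_3}\big(1+\langle r,\psi(t)\rangle\big)y(r)\,d\nu(r),\\
Sy(r)&=y(1,1)+\kappa\int_{\Omega_2}\big(1+\langle r,\psi(t)\rangle\big)y(t)\,d\nu(t),
\end{aligned}\tag{6}$$

where $y(j,R+1)=0$. These formulas also define $S$ for $\kappa=0$. The input is

$$x^\circ(j,i)=v_j(i),\qquad x^\circ(t)=\sum_js_j(t)v_j(0),\qquad x^\circ(r)=v_1(0).$$

Let $\mathcal V$ be the finite-dimensional space of functions that are affine on $\Omega_2$ and constant on $\Omega_3$. It contains the features of $x^\circ$. For $y\in\mathcal V$, all terms in (6) that involve $\psi$ vanish. Therefore *$S$ preserves $\mathcal V$, and its action on $\mathcal V$ is continuous in $\kappa\in[0,1]$ and independent of the variable data.*

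For $\kappa>0$ we obtain a graphon as follows. Divide $U$ by $\max(2,\max_j\|s_j\|_\infty)$, normalize $\nu$ to a probability measure, and pull back along a measure-preserving map $[0,1]\to\Omega$. On functions pulled back from $\Omega$, the shift operator is $T=S/\Gamma$. We take $x=x^\circ/\max(1,\|x^\circ\|_\infty)$. The constant $\Gamma$, the scaling of the input, and the measures of the three parts depend only on the fixed data.

*Coordinate data.* Given $k_0\le R$, take $d=J=(k_0+1)F_0$ and $s_j(t)=1+t_j$. Let the $v_j$ be the standard basis of the words supported in positions $0,\dots,k_0$. At $\kappa=0$, the vector $(S^kx^\circ(t))_{0\le k\le k_0}$ equals $(1+t_j)_j$. So for a small fixed $\kappa>0$, the vector

$$\Xi=(T^kx^f)_{0\le k\le k_0,\ 1\le f\le F_0}\tag{7}$$

is an invertible affine function of $t$ on $\Omega_2$, independent of the variable data.

### C. Proof of Theorem 1

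Let $X:[0,1]\to[-1,1]^d$ be measurable, with $d\ge2$. Assign to each $u$ the least parameter at which the curve in (F1) equals $X(u)$. Sort the points by this parameter and form $n$ consecutive cells of equal measure, splitting ties if necessary. The parameter ranges of the cells have lengths $l_i$ with $\sum_il_i\le1$. By concavity,

$$\|(I-P)X\|^2\le\frac Cn\sum_il_i^{2/d}\le Cn^{-2/d}.$$

For (a), apply this to the $d_1$ functions appearing in Lemma 1. For the upper bound in (b), apply it to the $d_0$ functions $T^kx^f$ with $0\le k\le KL$. In a linear network, every function in Lemma 1 lies in their absolutely convex hull.

For the lower bound, use coordinate data with $k_0=KL$ and $\psi=0$. Each entry of $\Xi$ is an output feature of an admissible linear network. If $\sup_He(\mathcal P,H)\le\epsilon$, then each $t_j$ is within $C\epsilon$, in $L^2(\Omega_2)$, of a function that is constant on cells. By (F3), $\epsilon\ge cn^{-1/d_0}$. ∎

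### D. Proof of Theorem 2

Fix $W$ and $x$. Let $\mathcal A$ be the set of all functions $T^kx_\ell^f$ with $0\le k<K$, $0\le\ell<L$ and $H$ admissible.

**Lemma 3.** *For $0<\delta\le1$ there is a subspace of $L^2$, of dimension at most $C\delta^{-D}$, within distance $C\delta^{3/2}$ of every element of $\mathcal A$.*

*Proof.* We first reduce to $D$ parameters. Every feature is a multiple, by a factor in $[0,1]$, of the corresponding feature of a network whose tap vectors all have $\ell^1$ norm exactly $1$. To see this, proceed layer by layer: absorb the factors of the previous layer into the taps, and move the norm of each tap vector outside the ReLU.

Once its signs are fixed, a tap vector of norm $1$ in $\mathbb R^m$ is an affine function of the absolute values of its first $m-1$ entries. By (3), it therefore suffices to approximate a bounded number of families $y(\theta,\cdot)$, $\theta\in[0,1]^D$, each computed with taps that are affine in $\theta$.

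We claim that on $(-1,2)^D\times[0,1]$ each family has the form $y=\phi_1-\phi_2$, where the $\phi_i$ are measurable, take values in $[0,C]$, and are convex and $C$-Lipschitz in $\theta$. The input features and the taps have this form. The form is preserved by sums, and by $T$ because $W\ge0$. It is preserved by the ReLU and by products because

$$\eta(\phi_1-\phi_2)=\max(\phi_1,\phi_2)-\phi_2,\qquad2\phi_1\phi_2=(\phi_1+\phi_2)^2-(\phi_1^2+\phi_2^2),$$

and squares of nonnegative convex functions are convex. This proves the claim.

It remains to treat one convex family $\phi$. Mollifying in $\theta$ at scale $\delta^2/2$ changes it by at most $C\delta^2$, so assume that it is smooth in $\theta$ near $[0,1]^D$. Put $\bar\phi(\theta)=\int\phi(\theta,u)\,du$. Choose at most $C\delta^{-D}$ points $\theta_j\in[0,1]^D$ whose images form a $\delta$-net of the bounded set $\{\theta+\nabla\bar\phi(\theta):\theta\in[0,1]^D\}$.

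Given $\theta$, there is $j$ such that $a=\theta-\theta_j$ and $b=\nabla\bar\phi(\theta)-\nabla\bar\phi(\theta_j)$ satisfy $|a+b|\le\delta$. Convexity gives $\langle a,b\rangle\ge0$, so $|a|\le\delta$ and $\langle a,b\rangle\le\delta^2$. The remainder

$$g(u)=\phi(\theta,u)-\phi(\theta_j,u)-\langle\nabla_\theta\phi(\theta_j,u),a\rangle$$

satisfies $0\le g\le C\delta$. By convexity of $\bar\phi$, also $\int g\le\langle a,b\rangle\le\delta^2$. Hence $\|g\|_2^2\le C\delta^3$. The functions $\phi(\theta_j,\cdot)$ and $\partial_{\theta_i}\phi(\theta_j,\cdot)$ span the required subspace. ∎

**Lemma 4.** *Let $V\subset L^2$ have dimension at most $d$, and let $0<\delta\le d^{-1/2}$. There is a partition with at most $(13/(\delta\sqrt d))^d$ cells such that $\|(I-P)Ty\|\le\delta\|y\|$ for all $y\in V$.*

*Proof.* Enlarge $V$ to dimension $d$, take an orthonormal basis $e_1,\dots,e_d$, and put $X_i=Te_i$. Bessel's inequality gives $|X(u)|\le\|W(u,\cdot)\|_2\le1$.

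Round the coordinates of $X(u)$, independently and without bias, to adjacent points of $\delta\mathbb Z$. The result lies in $Z=\{a\in\delta\mathbb Z^d:|a|\le2\}$. The cubes of side $\delta$ centered at the points of $Z$ lie in a ball of radius $3$, whose volume is at most $(3\sqrt{2\pi e/d})^d$. Thus $|Z|\le(13/(\delta\sqrt d))^d$.

Let $p_a(u)$ be the probability of rounding $X(u)$ to $a$. Apply (F2) to the functions $1$, $X_i$ and $X_iX_j$. For $y=\sum_ib_ie_i$, the resulting partition satisfies

$$\|(I-P)Ty\|^2\le\sum_a\int_{I_a}\langle b,X-a\rangle^2=\int\sum_ap_a\langle b,X-a\rangle^2\le\delta^2|b|^2.$$

The last step holds because the rounding errors are independent, centered and bounded by $\delta$. ∎

We now apply Lemma 4 at several scales. Put $\sigma=3/(2D)$. By Lemma 3, for each $i\ge0$ there is a subspace $V_i$ of dimension at most $2^i$ within $C2^{-\sigma i}$ of every element of $\mathcal A$. Set $V_{-1}=\{0\}$.

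Fix $j\ge0$. Let $V_*$ be spanned by $2^j$ orthonormal eigenfunctions of $T$ with the largest absolute eigenvalues. The Hilbert–Schmidt bound shows that $T$ has norm at most $2^{-j/2}$ on $V_*^\perp$. Let $\mathcal Q$ be the common refinement of the following partitions:

- for $0\le i\le j$, the partition of Lemma 4 for $V_i+V_{i-1}$, with $d=2^{i+1}$ and $\delta_i=2^{-(j+1)/2-(\sigma+1)(j-i)}$;
- the partition of Lemma 4 for $V_*$, with $d=2^j$ and $\delta=2^{-j/2}$;
- the partition obtained by rounding each input feature to a multiple of $2^{-(\sigma+1/2)j}$.

Its size satisfies

$$\log|\mathcal Q|\le\sum_{i=0}^j2^{i+1}\Big(\log13+(\sigma+\tfrac32)(j-i)\log2\Big)+C2^j\le C_02^j.$$

For $y\in\mathcal A$, let $y_i$ be its projection onto $V_i$, and write $y=\sum_{i=0}^j(y_i-y_{i-1})+(y-y_j)$. Split the last term along $V_*$ and $V_*^\perp$. Refining a partition can only decrease the averaging error, so

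$$\|(I-Q)Ty\|\le C\sum_{i=0}^j\delta_i2^{-\sigma i}+C2^{-j/2}2^{-\sigma j}\le C2^{-(\sigma+1/2)j}.$$

The same bound holds for $\|(I-Q)x\|$. For large $n$, take the largest $j$ with $C_02^j\le\frac12\log n$, and apply Lemma 2 and then Lemma 1. For bounded $n$, use $e(\mathcal P,H)\le2$. ∎

### E. Proof of Theorem 3

Put $M=L-1$. We use a single neuron in each of the last two layers and set their other taps to zero. So we may assume $F_0\ge\dots\ge F_M=F_L=1$.

We first show that $x_M$ can realize a $D$-dimensional family of ridge functions on $\Omega_2$. The last layer then turns these into linear forms in $r$ on $\Omega_3$, which no small partition can resolve.

**Step 1: Independent directions in the taps.** For $\ell\le M$, choose a matrix $E_\ell\in\{0,1\}^{F_\ell\times F_{\ell-1}}$ with exactly one $1$ in each column and at least one in each row. This is where the width assumption enters. The products $G_\ell=E_\ell\cdots E_1$, with $G_0=I$, have the same two properties and are therefore surjective.

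Our reference taps are

$$H_{\ell0}=-E_\ell,\qquad H_{\ell1}=E_\ell,\qquad H_{\ell k}=0\quad(k\ge2).$$

In each neuron of the layers $\ell<M$, freeze one tap whose reference value is $1$. The remaining taps of layers $1,\dots,M$ form a vector $\theta\in\mathbb R^{D+1}$, with reference value $\theta^*$.

For a word $v$, put $x_0=v$. For $1\le\ell\le M$ and $0\le i\le K(M-\ell)$, define

$$z_\ell(i)=\sum_{k=0}^KH_{\ell k}x_{\ell-1}(i+k),\qquad x_\ell(i)=\begin{cases}\eta(z_\ell(i)),&i\ge1,\\ z_\ell(0),&i=0.\end{cases}\tag{8}$$

This is the network on a directed path, with the ReLU omitted at position $0$. Write $\zeta_\ell(\theta,v)=z_\ell(0)$.

Call $v$ *regular* if, at $\theta^*$, no entry of $z_\ell(i)$ with $\ell<M$ and $i\ge1$ vanishes. For regular $v$, the function $\zeta_M(\cdot,v)$ is a polynomial near $\theta^*$. Let $g(v)$ be its gradient at $\theta^*$. We write $\Delta v(i)=v(i+1)-v(i)$, and $\mathbf 1$ for the all-ones vector.

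**Lemma 5.** *The vectors $g(v)$, for regular $v$, span $\mathbb R^{D+1}$.*

*Proof.* Let $\dot\theta$ be orthogonal to all of them, and let a dot denote the derivative at $\theta^*$ in this direction. We show by induction on $\ell$ that $\dot h_\ell^f=0$ for all $f$.

Fix $\ell<M$ and $f$, and assume the claim for earlier layers. Define $b_q\in\mathbb R^{F_0}$ by $b_q=\mathbf 1$ for $q\ne\ell$, and let $b_\ell$ be $\mathbf 1$ minus the $f$-th row of $G_\ell$. Consider the word

$$v^0(0)=0,\qquad v^0(1+i)=\sum_{q=0}^i\binom iqb_q.$$

At $\theta^*$, Pascal's rule and induction on $j$ give

$$z_j(1+i)=G_j\sum_{q=0}^i\binom iqb_{j+q}\ge0\qquad(j<M).$$

The only zero among these entries is $z_\ell^f(1)$. Near $(\theta^*,v^0)$, every other ReLU that affects $\zeta_M$ therefore acts as the identity, and

$$\zeta_M(\theta,v)=\pi(\theta,v)+\gamma(\theta)\,\eta\big(z_\ell^f(1)\big).$$

Here $\pi$ and $\gamma$ are polynomials, and $\pi$ is linear in $v$. The number $\gamma(\theta^*)$ is the coefficient of $x_\ell^f(1)$ in $E_M\cdots E_{\ell+1}\Delta^{M-\ell}x_\ell(0)$. It equals $(-1)^{M-\ell-1}(M-\ell)$, which is nonzero.

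At $\theta^*$ and for $v$ near $v^0$, we have $z_\ell^f(1)=\langle h_\ell^f,X(v)\rangle$, where

$$X(v)=\big(G_{\ell-1}\Delta^{\ell-1}v(1+k)\big)_{0\le k\le K}$$

is a linear surjection onto $\mathbb R^{m_\ell}$. The words near $v^0$ with $z_\ell^f(1)<0$ form a nonempty open set of regular words. On this set $\dot\pi=\dot\zeta_M=0$, so $\dot\pi$ vanishes for all $v$.

The words near $v^0$ with $z_\ell^f(1)>0$ also form a nonempty open set of regular words. On it, the induction hypothesis gives

$$0=\dot\zeta_M=\big\langle\dot\gamma\,h_\ell^f+\gamma(\theta^*)\,\dot h_\ell^f,\ X(v)\big\rangle.$$

Thus $\dot\gamma\,h_\ell^f+\gamma(\theta^*)\,\dot h_\ell^f=0$. The frozen coordinate shows that $\dot\gamma=0$, and hence $\dot h_\ell^f=0$.

Finally, let $h_M$ be the tap vector of the single neuron in layer $M$. All words near $v(i)=2^i\mathbf 1$ are regular, and for them

$$0=\dot\zeta_M=\big\langle\dot h_M,\ (G_{M-1}\Delta^{M-1}v(k))_{0\le k\le K}\big\rangle.$$

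Surjectivity gives $\dot h_M=0$. ∎

**Step 2: Realizing ridge functions.** Write $t=(t_1,t')\in\mathbb R\times\mathbb R^{D-1}$. For $\omega=(b,\beta)\in\mathbb R\times\mathbb R^{D-1}$, let

$$y_\omega(t)=\eta(t_1+\langle\beta,t'\rangle-b).$$

**Lemma 6.** *There are fixed data with $d=D$, a number $\rho\in(0,1)$, and a bounded set $B\subset\mathbb R^{D+1}$ with the following property. For all variable data and every $\omega\in[-\rho,\rho]^D$, there is $\theta\in B$ for which the network with shift $S$ and input $x^\circ$ satisfies:*

- *$x_M=y_\omega$ on $\Omega_2$;*
- *$x_M$ is constant and at least $c$ on $\Omega_3$;*
- *$x_M\le C$ on $\Omega$.*

*Proof.* Let $v_1$ and $v_2$ be the words $\big(\sum_{q<M}\binom iq\pm2^{-R-1}\binom iM\big)\mathbf 1$, with the plus sign for $v_1$. Their differences of order less than $M$ are positive. Hence both words are regular and have $\zeta_\ell(\theta^*,\cdot)>0$ entrywise for $\ell<M$. Moreover, $\zeta_M(\theta^*,v_1)>0>\zeta_M(\theta^*,v_2)$. By Lemma 5 we can add regular words $v_3,\dots,v_J$ so that the linear map $As=\sum_js_jg(v_j)$ is onto $\mathbb R^{D+1}$.

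Let $\mathcal O$ be the open convex cone of all $s\in(0,\infty)^J$ such that $\sum_js_j\zeta_\ell(\theta^*,v_j)>0$ entrywise for $1\le\ell<M$. Put $\lambda(s)=\sum_js_j\zeta_M(\theta^*,v_j)$. The first two coordinate vectors lie in the closure of $\mathcal O$, so $\lambda$ takes both signs on $\mathcal O$. Therefore $\mathcal O\cap\ker\lambda$ is a nonempty open subset of $\ker\lambda$.

Since $\zeta_M$ is linear in $h_M$, we have $\lambda(s)=\langle As,\vartheta\rangle$, where $\vartheta\ne0$ agrees with $\theta^*$ in layer $M$ and vanishes elsewhere. So $A$ maps $\ker\lambda$ onto $\vartheta^\perp$, which has dimension $D$. Choose $s^0\in\mathcal O\cap\ker\lambda$ and $s^2,\dots,s^D\in\ker\lambda$ whose images form a basis of $\vartheta^\perp$. Choose $s^1$ with $\lambda(s^1)=1$. After replacing $s^0$ by a large positive multiple,

$$s(t)=s^0+\sum_{i=1}^Dt_is^i$$

lies in $\mathcal O$ for all $t\in[-1,1]^D$. Its coordinates are our functions $s_j(t)$.

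Consider the modified network on $\Omega$ in which the ReLU is omitted on $\Omega_2$ in the layers $\ell<M$. Its signals $z_1,\dots,z_M$ lie in $\mathcal V$. They are continuous in $(\theta,\kappa)$ and independent of the variable data. At $\kappa=0$, comparing (6) with (8) gives

$$z_\ell(t)=\sum_js_j(t)\zeta_\ell(\theta,v_j).$$

At $(\theta^*,0)$ it also gives $z_\ell(r)=\zeta_\ell(\theta^*,v_1)>0$ for all $\ell\le M$. By continuity, there is a closed ball $B$ around $\theta^*$ such that the following holds for $\theta\in B$ and all small $\kappa$: we have $z_\ell>0$ on $\Omega_2$ for $\ell<M$, we have $z_M\ge c$ on $\Omega_3$, and $|z_M|\le C$ everywhere. In this range the modified network coincides with the true one.

Let $w(\theta,\kappa)\in\mathbb R^{D+1}$ be the coefficient vector of the affine function $z_M|_{\Omega_2}$. Then $w^*=w(\theta^*,0)$ represents the function $t_1$. The derivative of $w(\cdot,0)$ at $\theta^*$ has rows $As^0,\dots,As^D$, so it is invertible. Hence, for some $\rho\in(0,1)$, the map $w(\cdot,0)$ has a continuous local inverse $\chi$ from the cube $Z=w^*+[-2\rho,2\rho]^{D+1}$ into $B$.

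Fix $\kappa>0$ so small that, in addition, $\|w(\theta,\kappa)-w(\theta,0)\|_\infty\le\rho$ on $B$. If $\|w'-w^*\|_\infty\le\rho$, then $a\mapsto w'+a-w(\chi(a),\kappa)$ is a continuous map of $Z$ into itself. By Brouwer's theorem it has a fixed point $a$, and then $w(\chi(a),\kappa)=w'$. Take $w'$ to represent $t_1+\langle\beta,t'\rangle-b$. ∎

**Step 3: Choosing the variable data.** For $\omega$ uniform on $[-\rho,\rho]^D$, put

$$a(\omega)=\int_{\Omega_2}\psi\,y_\omega\,d\nu\in\mathbb R^N,\qquad\Sigma=\mathbb E_\omega\,a(\omega)a(\omega)^{\mathsf T}.$$

**Lemma 7.** *For every integer $q\ge1$ there are $N=q^D$ functions $\psi_i$, as required in Appendix B-B, such that*

$$\operatorname{tr}\Sigma\ge cq^{-D-3},\qquad\|\Sigma\|_{\rm op}\le Cq^{-2D-3}.$$

*Proof.* Fix a nonzero smooth function $\varphi$ with compact support in $(0,1)^D$, scaled so that $\psi_*=\partial_1^{D+3}\varphi$ is bounded by $1$. Let $\delta=\rho/(Dq)$, and put $\psi_i(t)=\psi_*(t/\delta-i)$ for $i\in\{0,\dots,q-1\}^D$. These functions have disjoint supports in $[0,\rho/D]^D$ and are orthogonal to affine functions.

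For $\alpha\in\mathbb R^N$ let $\Psi=\sum_i\alpha_i\psi_i$. For fixed $\beta\in[-\rho,\rho]^{D-1}$, let $f(b)=\int\Psi\,y_{(b,\beta)}\,dt$. If $|b|\ge\rho$, then $y_{(b,\beta)}$ is affine on $[0,\rho/D]^D$, so $f(b)=0$. Also

$$f''(b)=\int\Psi(b-\langle\beta,t'\rangle,t')\,dt',$$

so the Fourier transforms satisfy $-\tau^2\hat f(\tau)=\hat\Psi(\tau,\tau\beta)$.

Apply Plancherel's theorem in $b$, integrate over $\beta$, and substitute $\xi=(\tau,\tau\beta)$, whose Jacobian is $|\tau|^{D-1}$. Let $\mathcal K=\{\xi:|\xi_j|\le\rho|\xi_1|\text{ for }j\ge2\}$ and $\Psi_*=\sum_i\alpha_i\psi_*(\cdot-i)$. We obtain

$$\alpha^{\mathsf T}\Sigma\alpha=c_0\int_{\mathcal K}\frac{|\hat\Psi(\xi)|^2}{|\xi_1|^{D+3}}\,d\xi=c_0\,\delta^{2D+3}\int_{\mathcal K}\frac{|\hat\Psi_*(\xi)|^2}{|\xi_1|^{D+3}}\,d\xi,$$

where $c_0>0$ depends only on $D$ and $\rho$.

If $\alpha$ is a coordinate vector, the last integral does not depend on the coordinate or on $q$. It is positive because $\hat\psi_*$ is analytic and not identically zero. This gives the bound on the trace.

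For general $\alpha$, use $|\xi_1|^{-D-3}\le1+|\xi_1|^{-2(D+3)}$. By Plancherel's theorem and the disjointness of the supports, the last integral is at most

$$C\Big(\|\Psi_*\|_2^2+\Big\|\sum_i\alpha_i\varphi(\cdot-i)\Big\|_2^2\Big)\le C|\alpha|^2.$$

This gives the bound on the operator norm. ∎

**Step 4: The last layer.** Use these functions $\psi_i$, and let $r$ be uniform on $\{-1,1\}^N$. Given $\omega$, take $\theta$ from Lemma 6. By (6), $Sx_M$ equals a bounded constant plus $\kappa\langle r,a(\omega)\rangle$ on $\Omega_3$. Since $x_M$ is constant and at least $c$ there, a bounded number $\mu$ makes $z_L=Sx_M-\mu x_M$ equal to $\kappa\langle r,a(\omega)\rangle$ on $\Omega_3$.

Now pass to the normalized pair $(T,x)$, and replace each $H_{\ell k}$ by $c_1\Gamma^kH_{\ell k}$. For a small constant $c_1$ these taps are admissible. By positive homogeneity of the ReLU, $z_L$ is only multiplied by a positive constant. So for every $\omega$ there are admissible taps for which $z=z_L$ satisfies

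$$z=c_2\langle r,a(\omega)\rangle\quad\text{on }\Omega_3,$$

with $c_2>0$ independent of $q$ and $\omega$.

Let $\mathcal P$ have at most $n$ cells. Condition on $\Omega_3$, and let $\bar r$ be the conditional mean of $r$ given the cell. If a cell has probability $\pi>0$ and mean $v$, then Jensen's inequality gives

$$e^{|v|^2}\le\pi^{-1}\,\mathbb E\,e^{\langle v,r\rangle}\le\pi^{-1}e^{|v|^2/2}.$$

Thus $|v|^2\le2\log(1/\pi)$, and averaging over the cells gives $\mathbb E|\bar r|^2\le2\log n$.

Consider the nonnegative quantity

$$\mathcal G(\omega)=\mathbb E|\langle r,a(\omega)\rangle|-\mathbb E|\langle\bar r,a(\omega)\rangle|.$$

Since $\mathbb E\langle r,a\rangle^4\le3|a|^4$, Hölder's inequality gives $\mathbb E|\langle r,a\rangle|\ge|a|/\sqrt3$. Therefore

$$|a(\omega)|/\sqrt3\le\mathcal G(\omega)+\big(\mathbb E\langle\bar r,a(\omega)\rangle^2\big)^{1/2}.$$

Taking $L^2$ norms in $\omega$, we obtain

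$$\sup_\omega\mathcal G(\omega)\ge\sqrt{\tfrac13\operatorname{tr}\Sigma}-\sqrt{2\|\Sigma\|_{\rm op}\log n}.$$

Choose $q=\lceil(C_1\log n)^{1/D}\rceil$ with $C_1$ large. By Lemma 7 the right side is at least $cq^{-(D+3)/2}$.

For every cell $I$, the triangle inequality shows that $\int_I|z|-|\int_Iz|$ does not increase when $I$ is replaced by $I\cap\Omega_3$. Summing over the cells, we find admissible taps with

$$\|z\|_1-\|Pz\|_1\ge c(\log n)^{-\frac12-\frac3{2D}}.\tag{9}$$

Reversing the sign of the last tap vector preserves admissibility, so both $\eta(z)$ and $\eta(-z)$ are outputs. Their difference is $z$, and the left side of (9) is at most $\|(I-P)z\|_2$. This proves (4).

With the same two choices of taps, the network on $(\tilde T,\tilde x)$ outputs $\eta(\tilde z)$ and $\eta(-\tilde z)$ for some $\tilde z$. At each point one of these vanishes. Consequently

$$\tfrac12\big(P|z|-|Pz|\big)=\min_\pm P\eta(\pm z)\le\sum_\pm\big|P\eta(\pm z)-\eta(\pm\tilde z)\big|.$$

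Integrating and using (9) proves (5). ∎

### F. Proof of Theorem 4

*Upper bound.* Each scalar function in Lemma 1 depends on at most $p$ taps. On the strip $|\operatorname{Im}z|\le\pi/4$, tanh is holomorphic, bounded by $1$, and $2$-Lipschitz. By induction on the layers, a small complex perturbation of size $\tau$ of taps in $[-1,1]^p$ moves every relevant $z_\ell^f(u)$ by at most $C\tau$. So at each $u$, the functions in Lemma 1 are holomorphic in the taps and bounded by $1$ on a fixed neighborhood of $[-1,1]^p$.

Expand them in tensor Chebyshev series in the taps, and keep the terms of degree less than $q$ in each variable. By (F5), the truncation error is at most $C\varrho^{-q}$. There remain at most $Cq^p$ coefficients, each a bounded function of $u$. Rounding them to multiples of $\varrho^{-q}$ defines a partition with at most $\exp(Cq^{p+1})$ cells. On this partition, the averaging errors in Lemma 1 are at most $Cq^p\varrho^{-q}$ for all admissible $H$. For large $n$, take $q=\lfloor c(\log n)^{1/(p+1)}\rfloor$ and apply Lemmas 2 and 1.

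*Lower bound.* Put $m=m_1$, and use coordinate data with $k_0=K$. The vector $\Xi$ in (7) takes values in $[-1,1]^m$, and on $\Omega_2$ it is uniform on a fixed nondegenerate parallelepiped. For $q\ge3$, let $\mathcal I$ be the set of multi-indices $\alpha\in\mathbb Z_{\ge0}^m$ with $|\alpha|$ odd and $3\le|\alpha|\le q$. Then $N=|\mathcal I|\asymp q^m$.

Each monomial coefficient of a polynomial $f$ of degree at most $q$ is bounded by $C_2^q\|f(\Xi)\|_{L^1(\Omega_2)}$. To see this, expand $f$ in orthonormal tensor Legendre polynomials on a fixed cube inside the parallelepiped. Those of degree at most $q$ have supremum norms and monomial coefficients at most $C^q$, and there are at most $C^q$ of them.

By the Hahn–Banach theorem there are functions $\chi_\alpha$, for $\alpha\in\mathcal I$, with $|\chi_\alpha|\le C_2^q$ and

$$\int_{\Omega_2}\chi_\alpha\,\Xi^\beta\,d\nu=1_{\{\alpha=\beta\}}\qquad(|\beta|\le q).$$

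They are orthogonal to affine functions because $|\alpha|\ge3$. Take $\psi_\alpha=\chi_\alpha/(NC_2^q)$, and let $r$ be uniform on $[-1,1]^N$. By (6), $T\Xi^\alpha$ equals a constant plus $\kappa r_\alpha/(\Gamma NC_2^q)$ on $\Omega_3$. By (F3), every partition into $n$ cells satisfies

$$\max_{\alpha\in\mathcal I}\|(I-P)T\Xi^\alpha\|\ge C^{-q}n^{-1/N}.\tag{10}$$

Suppose now that $\sup_He(\mathcal P,H)\le\epsilon$. The $L^2$-valued function

$$Y(h)=(I-P)\,T\tanh\langle h,\Xi\rangle$$

is holomorphic and bounded by $2$ on the polydisc $\max_i|h_i|<1/m$. For real $h$ in this polydisc, applying tanh $L-1$ times to $T\tanh\langle h,\Xi\rangle$ gives an output feature of an admissible network. This iterate of tanh is bi-Lipschitz on $[-1,1]$, so $\|Y(h)\|\le C\epsilon$ for real $h$.

Apply (F4), one variable at a time, to the inner products of $Y/2$ with unit vectors. This gives $\|Y(h)\|\le C\epsilon^\gamma$ for $\max_i|h_i|\le1/(2m)$, where $\gamma=\gamma_0^m$. By Cauchy's estimates, the Taylor coefficients of $Y$ of order at most $q$ have norm at most $C^q\epsilon^\gamma$.

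The coefficient of $h^\alpha$ is $\tau_{|\alpha|}\frac{|\alpha|!}{\alpha!}(I-P)T\Xi^\alpha$, where $\tanh z=\sum_j\tau_jz^j$. For odd $j$, the partial fraction expansion of tanh gives

$$|\tau_j|=2(2/\pi)^{j+1}\sum_{k\ge0}(2k+1)^{-j-1}\ge(2/\pi)^{j+1}.$$

Together with (10), this yields $\epsilon^\gamma\ge C^{-q}n^{-1/N}$. Choose $q=2+\lceil(\log n)^{1/(m+1)}\rceil$. Then $(\log n)/N\le Cq$, and hence $\epsilon\ge\exp(-C(\log n)^{1/(m+1)})$. ∎
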